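# Near-Optimal Control of Generic Spin Networks Through a Few Local Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fields applied to a few spins can make an interacting quantum system controllable, but Lie-algebraic criteria do not say how long the control takes. We bound this time for connected, bounded-degree networks of $n$ qubits with invertible two-body coupling matrices. The inputs are bounded, the drift cannot be switched off or reversed, and no ancilla is used. On cubic lattices of dimension at least two, suppose that the magnitudes of the coupling determinants are uniformly separated from zero and, at each site, from one another. Then three fields on one spin produce every gate exactly, up to a phase, in time $O(n^2 4^n)$, and every pure-state transfer in time $O(n^2 2^n)$. The same holds almost surely for independent couplings with a common bounded density. The number of pulses is within $O(n^3)$ of the dimension count, and no bounded input on that spin improves the times by more than a factor $e^{O(\sqrt n)}$. On every separated network, and on every chain with uniformly invertible couplings, $O(\log^2 n)$ controlled sites give times $4^n n^{O(1)}$ and $2^n n^{O(1)}$. Under a condition on the couplings near a single controlled site, we also bound the nonlinear control times by the least eigenvalue of the state-averaged output Gramian of the uncontrolled dynamics.

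## 1. Introduction

In a many-body system, usually only a few sites can be driven. Yaegashi, Sato and Ohki [1] rank candidate sites using the multiobservable Gramian [2] along the uncontrolled trajectory. They leave open when such first-order information predicts finite-amplitude control, and what can be guaranteed with few channels. Both questions lead to a more basic one: how much control performance is lost by acting on a few sites?

Qualitatively, often nothing is lost. One spin can be a universal interface [3], and a graph infection criterion guarantees controllability of Heisenberg-type networks [4]. Quantitatively, gates on $n$ qubits have $4^n-1$ real parameters and pure states have $2^{n+1}-2$. These counts give lower bounds on the control time at finite bandwidth [5]. The difficulty is to attain them.

Existing upper bounds use additional resources or structure. Those of [6,7] assume unbounded controls throughout the system. The schemes of [8,9] rely on free-fermion chains, and that of [10] uses an external quantum memory. The closest work is that of Lloyd and Maity [11], who argue that $O(d^2/\epsilon)$ pulses suffice in Hilbert-space dimension $d$. Their main construction reverses the Hamiltonians and assumes a linear-independence conjecture. It also involves a local reachability radius $\epsilon$ for which no lower bound is proved. To our knowledge, the counts have not been attained up to polynomial factors in $n$ for generic interacting systems with few bounded inputs.

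There are three obstacles. The drift has no available inverse. Information spreads slowly from the controlled sites, and this delay must not be paid once for each of the $4^n$ parameters. Finally, although random driving produces unitary designs [12], the known route from designs to approximate universality needs designs whose order grows with $d$ [13].

We use only approximate designs of order four. Each is followed by a long pulse sequence whose Gramian has large effective rank, so that one mixing delay serves exponentially many parameters. The parameters are set by one gradient step, in the spirit of the randomized Kaczmarz method [14]. This gives three results.

- Theorem 1 bounds the cost of exact control in terms of how control spreads through the network. It attains the parameter counts up to polynomial factors with one site on separated lattices of dimension at least two, and with $O(\log^2 n)$ sites on any separated network (Corollary 2).
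- Proposition 3 gives lower bounds for pulse sequences and for arbitrary bounded measurable inputs.
- Theorem 4 shows that, for one site with nondegenerate couplings nearby, the state-averaged Gramian of [1] decides nonlinear controllability and bounds its cost.

Section 2 fixes the model, Section 3 states the results, and Section 4 constructs the controls. Section 5 discusses what remains open. The appendices contain the technical proofs.

**Notation.** Let $n\ge2$ and $d=2^n$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\operatorname{Tr}$ for the trace and $\operatorname{tr}$ for the normalized trace, and set $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$ and $\|A\|_2^2=\langle A,A\rangle$. The Pauli matrices at site $x$ are $\sigma_x^a$, $a=1,2,3$. For a set $A$ of sites, $A^{(r)}$ is the set of sites within graph distance $r$ of $A$. Unless stated otherwise, $C,c>0$ depend only on the degree bound $\Delta$ and may change between occurrences.

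## 2. Preliminaries

### 2.1. Controlled Network Dynamics

The drift Hamiltonian on a graph with $n$ sites is

$$
H_0=\sum_{\{x,y\}\ \mathrm{edge}}\sum_{a,b}J_{xy}^{ab}\sigma_x^a\sigma_y^b+\sum_{x,a}\omega_x^a\sigma_x^a,
\qquad J_{yx}=J_{xy}^\top .
$$

The following assumption is in force throughout.

**Assumption 1.** The graph is connected and has degree at most $\Delta$. All coefficients lie in $[-1,1]$, and each $3\times3$ matrix $J_{xy}$ is invertible.

Given a set $S$ of controlled sites, let $H_1,\dots,H_m$, with $m=3|S|$, be the operators $\sigma_x^a$ for $x\in S$. The propagator solves

$$
\mathrm i\dot U(t)=\Big(H_0+\sum_{j=1}^m u_j(t)H_j\Big)U(t),\qquad U(0)=I,\qquad |u_j(t)|\le1 .
\tag{1}
$$

Let $T_{\rm gate}$ be the infimum of those $T$ for which every unitary is, up to a phase, some $U(t)$ with $t\le T$. Define $T_{\rm state}$ likewise for transfers between any two pure states. In particular, $T_{\rm state}$ bounds the time needed to give any family of observables any jointly attainable expectation values.

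A *pulse* is an interval of constant input with duration

$$
h=\frac1{8(5\Delta+4)n}.
$$

This choice ensures $h(\|H_0\|+1)\le1/8$.

### 2.2. State-Averaged Output Gramian

Take all nonidentity Pauli strings as outputs, and identify a vector of output coefficients with a traceless Hermitian operator $O$. Write $O(t)=e^{\mathrm itH_0}Oe^{-\mathrm itH_0}$. Along an uncontrolled trajectory $\psi(t)$, the weighted Gramian of [1] is the quadratic form

$$
W(p,T)[O]=\sum_jp_j\int_0^T\Big(\psi(t)^\dagger\,\mathrm i[H_j,O(T-t)]\,\psi(t)\Big)^2dt .
$$

For traceless Hermitian $A$ and a uniformly random unit vector $\psi$, one has $\mathbb E(\psi^\dagger A\psi)^2=\|A\|_2^2/(d+1)$. We therefore average over $\psi(0)$, multiply by $d+1$, and take $p_j=1/m$. This gives

$$
\overline W(T)[O]=\frac1m\sum_j\int_0^T\|[H_j,O(t)]\|_2^2\,dt .
\tag{2}
$$

Its least eigenvalue is denoted by $\lambda(T)$.

## 3. Control Time With Few Local Inputs

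### 3.1. Propagation of Control

Put $S_0=S$. A site $x\in S_r$ *recruits* its neighbors outside $S_r$ if the numbers $|\det J_{xy}|$ for these neighbors $y$ are pairwise distinct. Let $S_{r+1}$ consist of $S_r$ and the recruited sites, and let $\rho(y)$ be the first $r$ with $y\in S_r$. For identical couplings this is the infection rule of [4].

For each recruited site $y$, fix one recruiter. The *margin* of $y$ is the minimum of $1$, the numbers $|\det J_{yz}|$ over neighbors $z$ of $y$, and the gaps between the numbers compared when $y$ was recruited. For $y\in S$, no gaps are included.

A network is *$\kappa$-separated*, where $0<\kappa\le1$, if every edge has $|\det J_{xy}|\ge\kappa$ and

$$
\big||\det J_{xy}|-|\det J_{xy'}|\big|\ge\kappa
$$

for distinct neighbors $y,y'$ of any site $x$. Then $\rho$ is the distance to $S$, and all margins are at least $\kappa$. For example, take Heisenberg couplings with $\Delta+1$ fixed distinct positive strengths, assigned by a proper edge coloring. The local fields may be arbitrary, and small perturbations preserve separation.

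### 3.2. Upper Bounds

**Theorem 1.** *There are constants $C_0,C\ge2$, depending only on $\Delta$, with the following property. Suppose that $\rho$ is finite everywhere. Enumerate the sites so that $x_1\in S$ and every $A_k=\{x_1,\dots,x_k\}$ is connected. Let $\rho_k=\max_{A_k}\rho$. Let $v_k$ be the number of sites in $A_k^{(3\rho_k+2)}$, and let $\kappa_k$ be their least margin. Set*

$$
K_k=\big(C_0v_k\kappa_k^{-C_0}\big)^{\rho_k+1},\qquad
\Lambda=\max_{1\le k\le n}2^{-k/10}K_k .
$$

*Then every gate is produced exactly, up to a phase, by at most $C|S|n^3\Lambda^54^n$ pulses. Every pure-state transfer is produced exactly by at most $C|S|n^3\Lambda^52^n$ pulses. Consequently,*

$$
T_{\rm gate}\le C|S|n^2\Lambda^5\,4^n,\qquad
T_{\rm state}\le C|S|n^2\Lambda^5\,2^n .
$$

The proof is in Section 4. The number $K_k$ bounds the loss in passing control to $A_k$. This loss is harmless when it grows more slowly than a small power of the Hilbert-space dimension of $A_k$.

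**Corollary 2.** *In cases (a)–(c), control of one site $o$ gives*

$$
T_{\rm gate}=O(n^24^n),\qquad T_{\rm state}=O(n^22^n),
$$

*using $O(n^34^n)$ and $O(n^32^n)$ pulses, respectively.*

*(a) The network is a $\kappa$-separated cube in $\mathbb Z^D$, with $D\ge2$ and $\kappa$ fixed, and $o$ is any site.*

*(b) The network is a cube in $\mathbb Z^D$, $D\ge2$, containing $o=0$. The couplings on $\mathbb Z^D$ are independent, and*

$$
\Pr\big(\big||\det J_{xy}|-s\big|\le\delta\big)\le C'\delta^\eta
$$

*for fixed $C',\eta>0$ and all $s\ge0$, $\delta>0$. The conclusion holds almost surely, with a constant that depends on the realization but not on the cube.*

*(c) The network is $\kappa$-separated, and $|\{o\}^{(r)}|\ge\min(n,c'r^{2+\eta})$ for all $r$, with $\kappa,c',\eta>0$ fixed. This includes bounded-degree expanders.*

*More generally, let $\kappa\ge n^{-O(1)}$. Every $\kappa$-separated network, and every chain with $|\det J_{xy}|\ge\kappa$, has a set of $O(\log^2n)$ sites for which*

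$$
T_{\rm gate}\le4^nn^{O(1)},\qquad T_{\rm state}\le2^nn^{O(1)}.
$$

*Proof.* See Appendix A.1. ∎

The condition in (b) holds, for example, for Heisenberg strengths or full coupling matrices drawn from a common bounded density.

### 3.3. Lower Bounds

From now on, put $\mathcal N=4^n$ for gates and $\mathcal N=2^n$ for states.

**Proposition 3.** *If piecewise-constant inputs with $P$ pieces reach every target, then $(m+1)P\ge\mathcal N-1$. For arbitrary measurable inputs in (1) and sufficiently large $n$, the corresponding control time is at least*

$$
\mathcal N\exp\big(-C\sqrt{n\log(m+1)}\big).
$$

*Proof.* See Appendix A.2. ∎

Thus the single-site pulse counts in Corollary 2 are optimal within $O(n^3)$. In those cases, $\log_4T_{\rm gate}$ and $\log_2T_{\rm state}$ both equal $n+O(\sqrt n)$.

### 3.4. A Gramian Criterion for Nonlinear Control

The next result needs no volume growth. It applies, for example, to an end site of any chain satisfying Assumption 1.

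**Theorem 4.** *Let $S=\{o\}$, and suppose that $\rho\le2$ on $\{o\}^{(2)}$. If $T\ge1$ and $\lambda(T)>0$, then*

$$
T_{\rm gate}\le C'n^{12}\frac{T^3}{\lambda(T)}\,4^n,\qquad
T_{\rm state}\le C'n^{12}\frac{T^3}{\lambda(T)}\,2^n,
$$

*where $C'$ depends only on $\Delta$ and the margins in $\{o\}^{(2)}$. Conversely, $T>T_{\rm gate}$ implies $\lambda(T)\ge1/(36T)$.*

The upper bounds are proved in Section 4 and the converse in Appendix A.3. The qualitative equivalence between $\lambda>0$ and controllability is closely related to the structure theory of Kato, Owari and Maruyama [15]. The point here is the quantitative bound.

## 4. Construction of the Controls

### 4.1. Two Inequalities on Copies of the System

Consider operators $O$ on $q\in\{2,4\}$ copies of the network. For a one-copy operator $X$, let $\widehat XO$ be the commutator $[X_1+\dots+X_q,O]$, where $X_i$ acts on copy $i$. Then $\widehat{[X,Y]}=[\widehat X,\widehat Y]$ and $\|\widehat XO\|_2\le8\|X\|\|O\|_2$. Define

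$$
\varepsilon(O)=\max_{0\le j\le m}\|\widehat H_jO\|_2 .
$$

For $q=2$, the zeros of $\varepsilon$ are the quadratic symmetries used to decide controllability [16]. Symmetries also give lower bounds on control time; see [17].

For a set $A$ of sites, let $\mathbb T_AO$ be the Haar average of $V^{\dagger\otimes q}OV^{\otimes q}$ over unitaries $V$ on $A$. This is an orthogonal projection. Write $\mathbb T$ when $A$ is the whole network. Let $Z=\sigma^3_{x_1}$, with $x_1=o$ in Theorem 4, and put $f=Z\otimes Z$. We use two inequalities, each required for all $O$:

$$
\|O-\mathbb TO\|_2\le\mu\,\varepsilon(O)\qquad(q=2,4),
\tag{3}
$$

$$
|\langle f-\mathbb Tf,O\rangle|\le\beta\,\varepsilon(O)\qquad(q=2).
\tag{4}
$$

We may take $\mu,\beta\ge1$. Both inequalities are unchanged when $H_0$ is replaced by $-H_0$.

**Proposition 5.** *Under the hypotheses of Theorem 1, (3) and (4) hold with $\mu=Cn^{3/2}\Lambda d^{1/10}$ and $\beta=C\Lambda$. Under the hypotheses of Theorem 4, (3) holds with $\mu^2=C'n^8T^3/\lambda(T)$.*

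*Proof.* See Appendix B. ∎

Although $\mu$ may be large, $\beta$ stays bounded in cases (a)–(c) of Corollary 2. Our construction pays for $\mu$ only once per block of parameters.

### 4.2. Mixing Sequences and Probes

The *basic pulses* have Hamiltonians $H_0$ and $H_0+\frac12H_j$, $1\le j\le m$.

**Lemma 6.** *If (3) holds, there is a random sequence of at most $N=Cmn^3\mu^2$ basic pulses whose propagator $V$ satisfies*

$$
\|\mathbb E\,V^{\dagger\otimes q}OV^{\otimes q}-\mathbb TO\|_2\le d^{-5}\|O\|_2\qquad(q=2,4).
\tag{5}
$$

*Proof.* See Appendix C.1. ∎

We call this a *mixing sequence*. Next consider a fixed sequence of $L$ basic pulses with propagator $U(t)$. The sensitivity to the field $Z$ during pulse $s$ is

$$
Z_s=\frac1h\int_{(s-1)h}^{sh}U(t)^\dagger ZU(t)\,dt .
$$

Each $Z_s$ is traceless and has norm at most one. It lies within $1/8$ of a unitary conjugate of $Z$, so $\|Z_s\|_2^2\ge1/2$. Call the sequence an *$(L,G)$-probe* if

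$$
\sum_{s,s'=1}^L\langle Z_s,Z_{s'}\rangle^2\le GL .
\tag{6}
$$

Its Gramian $\Gamma=\sum_sZ_s\langle Z_s,\cdot\rangle$ then has effective rank $(\operatorname{Tr}\Gamma)^2/\operatorname{Tr}\Gamma^2\ge L/(4G)$.

**Lemma 7.** *If (4) holds, an $(L,G)$-probe with $G=Cmn^2\beta^2$ exists for every $L\le d$.*

*Proof.* See Appendix C.2. ∎

### 4.3. From One Block to Exact Control

Let $\mathcal M$ be the space of gates modulo phase, or the space of pure states. Use the respective distances

$$
\operatorname{dist}(z,z^*)=\min\{\|X\|_2:X=X^\dagger,\ e^{\mathrm iX}z=z^*\},
\qquad
\operatorname{dist}([\psi],[\phi])=\min_\alpha\|\psi-e^{\mathrm i\alpha}\phi\|.
$$

Both are invariant under the action of the unitary group. The first is the Riemannian distance induced by $\|\cdot\|_2$.

A *block* is a mixing sequence followed by a probe. During pulse $s$ of the probe, we shift the field $Z$ by $-\theta_s/h$. This is admissible if $|\theta_s|\le h/2$. Write the block propagator as $U_{\rm b}(\theta)=U_{\rm b}(0)R(\theta)$.

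**Lemma 8.** *Let $L\le d^{1/4}$ and $G\ge n$. For $z,z^*\in\mathcal M$, there is an admissible $\theta$, depending on $z,z^*$ and $V$, such that*

$$
\mathbb E\operatorname{dist}^2(R(\theta)z,z^*)\le(1-\gamma)\operatorname{dist}^2(z,z^*),
\qquad \gamma=\frac{cL}{G\mathcal N},
\tag{7}
$$

*and $\mathbb E|\theta|^2\le CL\operatorname{dist}^2(z,z^*)$. For each $V$, this choice is smooth near $z=z^*$ and vanishes there.*

*Proof.* See Appendix C.3. ∎

**Proposition 9.** *Suppose that both $H_0$ and $-H_0$ admit mixing sequences of length at most $N$ and $(L,G)$-probes, with $L\le d^{1/4}$ and $G\ge n$. Then system (1) moves any point of $\mathcal M$ exactly to any other using at most*

$$
C\,\mathcal N\,G\,(1+N/L)\,(n+\log G)
\tag{8}
$$

*pulses.*

*Proof.* See Appendix C.4. ∎

The drift $-H_0$ is used only to describe trajectories backward from the target. It is never applied.

**Proof of Theorem 1.** Take $L=\lfloor d^{1/4}\rfloor$. Proposition 5 and Lemmas 6 and 7 give

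$$
G=Cmn^2\Lambda^2,\qquad N\le Cmn^6\Lambda^2d^{1/5}\le C\Lambda^2L,
$$

where we used $m\le3n$. Since $n+\log G\le Cn\Lambda$, expression (8) is at most $Cmn^3\Lambda^5\mathcal N$. Multiplying by $h$ gives the time bounds. ∎

**Proof of the upper bounds in Theorem 4.** One basic pulse is a $(1,n)$-probe. With $m=3$, expression (8) is at most $Cn^5\mu^2\mathcal N$. Substitute $\mu$ from Proposition 5 and multiply by $h$. ∎

## 5. Concluding Remarks

### 5.1. Summary

On separated lattices of dimension at least two, three bounded fields on one spin attain the parameter count for exact gate and state control within $O(n^3)$. On arbitrary separated networks, $O(\log^2n)$ sites attain it within a polynomial factor. For one site with nondegenerate couplings nearby, the state-averaged output Gramian gives a global, finite-amplitude guarantee.

### 5.2. Future Directions

Our bounds concern the worst target and do not make simple gates fast. For single-site control with measurable inputs, a gap remains between $4^ne^{-C\sqrt n}$ and $n^24^n$. We also do not know the least number of sites needed on a general chain. Singular coupling matrices and number-conserving inputs are not covered. The latter include the density controls in the hard-core-boson experiment of [1].

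## Appendix A. Proofs for Section 3

### A.1. Proof of Corollary 2

In (a)–(c), enumerate the sites by distance from $o$. Then $A_k$ contains the ball of radius $\rho_k-1$, and $A_k^{(3\rho_k+2)}$ lies in the ball of radius $4\rho_k+2$. It suffices to show $\log K_k=o(k)$ uniformly in the network, since then $\Lambda=O(1)$.

In a cube, $\rho_k=O(k^{1/D})$ and $v_k=O((\rho_k+1)^D)$. This proves (a).

In (b), the determinant magnitudes are almost surely nonzero and distinct. There are $O(r^{D-1})$ edges and adjacent pairs of edges at distance $r$ from the origin. By Borel–Cantelli, their determinant magnitudes and gaps are at least $c''(1+r)^{-(D+1)/\eta}$ for all $r$, with a random $c''>0$. Thus $\log K_k=O(k^{1/D}\log(k+1))$.

In (c), $\rho_k=O(k^{1/(2+\eta)})$ and $\log v_k=O(\rho_k+1)$. Hence $\log K_k=O(k^{2/(2+\eta)})$.

For the last assertion, choose any enumeration with connected initial segments and put $\Omega=C_0n\kappa^{-C_0}$. For $0\le i\le\lceil\log_2n\rceil$, traverse $A_{\min(2^i,n)}$ by a walk of length at most $2^{i+1}$ starting at $x_1$. Put its first site and every $(r_i+1)$-th subsequent site in $S$, where

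$$
r_i=\lfloor2^i/(20\log_2\Omega)\rfloor .
$$

Each $i$ contributes $O(\log\Omega)$ sites. On a chain, also add one neighbor of each selected site, so that no recruiter has more than one unrecruited neighbor. In either case $\rho$ is the distance to $S$ and the margins are at least $\kappa$. For $2^{i-1}<k\le2^i$, we have $\rho_k\le r_i\le k/(10\log_2\Omega)$. Therefore $\Lambda\le\Omega$. ∎

### A.2. Proof of Proposition 3

An input with $P$ pieces has $(m+1)P$ real parameters, including durations. The endpoint map is smooth, so surjectivity requires $(m+1)P\ge\dim\mathcal M\ge\mathcal N-1$.

For the time bound we count truncated Dyson series, as Liu and Zheng do in complexity geometry [18]. We also need concentration on the unitary group [19]. If $F$ is real and $\ell$-Lipschitz for $\|\cdot\|_F$, and $V$ is Haar distributed on $\mathrm U(d)$, then

$$
\Pr(|F(V)-\mathbb EF|\ge s)\le2e^{-cds^2/\ell^2},
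\tag{9}
$$

with an absolute constant $c$. Apply this to the real and imaginary parts of $\operatorname{tr}(V_0^\dagger V)$ and $\phi^\dagger V\psi$. It follows that covering all gates, or all states, by sets of sufficiently small constant diameter requires at least $ce^{c\mathcal N}$ sets.

Suppose all targets are reachable by time $T\le d^2$; otherwise there is nothing to prove. Allow a coefficient $u_0(t)\in\{0,1\}$ on $H_0$ to account for shorter durations. Put

$$
\Omega=\|H_0\|+m,\qquad K=1+\big\lceil\sqrt{n/\log(m+1)}\big\rceil,\qquad \delta=d^{-3/(K-1)} .
$$

Divide time into $\lceil T\Omega/\delta\rceil$ intervals of length at most $\delta/\Omega$. On each interval, truncating the Dyson series at order $K$ has error at most $2\delta^{K+1}$. The truncation is determined by at most $2(m+1)^K$ real iterated integrals $c_w$, indexed by words in $\{0,\dots,m\}$, with $|c_w|\Omega^{|w|}\le1$.

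Round these normalized coefficients to precision $\delta^K(m+1)^{-K}$. Inputs with the same rounded data have endpoints within

$$
C\lceil T\Omega/\delta\rceil\delta^K=O(n/d)
$$

in operator norm. The logarithm of the number of possible data is at most $(T+1)e^{C\sqrt{n\log(m+1)}}$. Comparison with the covering bound proves the claim. ∎

### A.3. The Converse in Theorem 4

Let $O$ be a traceless Hermitian minimizer of (2) with $\|O\|_2=1$. Differentiate $U(s)^\dagger O(t-s)U(s)$ in $s$ and apply Cauchy–Schwarz. For every admissible input and $t\le T$,

$$
\|U(t)^\dagger OU(t)-O(t)\|_2\le\sum_{j=1}^3\int_0^T\|[H_j,O(s)]\|_2\,ds\le3\sqrt{T\lambda(T)}.
$$

In an eigenbasis of $H_0$, the diagonal of $O(t)$ is constant. One unitary conjugate of $O$ is diagonal. A further Fourier transform gives a conjugate with zero diagonal. If both conjugating gates are reachable by time $T$, then $1\le6\sqrt{T\lambda(T)}$. ∎

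## Appendix B. Proof of Proposition 5

Let $\mathbb P_B$ be the orthogonal projection onto operators supported, in every copy, on the set $B$ of sites. It is the normalized partial trace over the other sites.

### B.1. Propagation Along the Network

**Lemma 10.** *Let $A\subseteq B$ and $\rho\le r$ on $A$. Let $v=|B^{(3r+2)}|$, and let $\kappa$ be the least margin in $B^{(3r+2)}\cap S_r$. For every $X$ supported on an edge in $A$ with $\|X\|\le1$,*

$$
\|\mathbb P_B\widehat XO\|_2\le(C_0v\kappa^{-C_0})^{r+1}\varepsilon(O).
$$

*Proof.* Fix $O$, and write $\varepsilon=\varepsilon(O)$ and $|X|_B=\|\mathbb P_B\widehat XO\|_2$. This seminorm increases with $B$. For $X,Y$ supported in $B$,

$$
|[X,Y]|_B\le8\|X\||Y|_B+8\|Y\||X|_B,
\tag{10}
$$

$$
|[X,H_0]|_B\le8\|X\|\varepsilon+C|B|\,|X|_{B^{(1)}}.
\tag{11}
$$

For (10), note that $\mathbb P_B$ commutes with $\widehat X$ and $\widehat Y$. For (11), let $H_B$ collect the terms of $H_0$ that meet $B$. The partial trace annihilates commutators with the other terms. Thus $\mathbb P_B\widehat H_0=\mathbb P_B\widehat H_B\mathbb P_{B^{(1)}}$, and $\|H_B\|\le C|B|$.

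The terms of $H_0$ acting on $x$ are $\sum_b\sigma_x^bF_x^b$, where

$$
F_x^b=\omega_x^b+\sum_{y\sim x}(J_{xy}\sigma_y)^b .
$$

For $a\ne b$, we have $[\sigma_x^b,[\sigma_x^a,H_0]]=-4\sigma_x^aF_x^b$. One more commutator with a Pauli matrix at $x$ gives $\sigma_x^bF_x^b$.

Let $\operatorname{cof}J$ be the cofactor matrix, whose rows are cross products of the rows of $J$. Then

$$
[\sigma_x^3F_x^1,\sigma_x^3F_x^2]=2\mathrm i\sum_{y\sim x}(\operatorname{cof}J_{xy}\,\sigma_y)^3,
\tag{12}
$$

and the same holds after cyclically permuting the component indices.

Suppose $x\in S_i$ recruits the set $Y$ of its remaining neighbors. Put $\delta_y=\det J_{xy}$. For weights $\alpha=(\alpha_y)_{y\in Y}$, define

$$
F[\alpha]=\sum_{y\in Y}\alpha_yJ_{xy}\sigma_y,\qquad
\widetilde F[\alpha]=\sum_{y\in Y}\alpha_y\operatorname{cof}J_{xy}\,\sigma_y .
$$

Subtracting the neighbors in $S_i$ from (12) gives $\widetilde F[1]$. Since $\operatorname{cof}\operatorname{cof}J=(\det J)J$, we have, cyclically,

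$$
[\widetilde F[\alpha]^1,\widetilde F[\alpha']^2]=2\mathrm iF[\alpha\alpha'\delta]^3,\qquad
[F[\alpha]^1,F[\alpha']^2]=2\mathrm i\widetilde F[\alpha\alpha']^3 .
$$

These identities produce $\widetilde F[\delta^{2l}]$ for $0\le l<\Delta$. Lagrange interpolation at the distinct points $\delta_y^2$ isolates each neighbor. A similar separation is used for spin stars in [20]. If $y$ has margin at least $\kappa$, the interpolation points are $\kappa^2$-separated and $\det\operatorname{cof}J_{xy}\ge\kappa^2$. We therefore obtain $\sigma_y^a$ with coefficients at most $C\kappa^{-C}$.

Apart from the initial commutators $[\sigma_x^a,H_0]$, this calculation uses boundedly many commutators of bounded operators supported in $\{x\}^{(1)}$. Define

$$
w_i(B)=\varepsilon+\max\{|\sigma_x^a|_B:x\in B\cap S_i,\ a=1,2,3\},
$$

with an empty maximum equal to zero. The recruiter of a site in $B$ has its whole neighborhood in $B^{(2)}$. Thus (10) and (11) give

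$$
w_{i+1}(B)\le C\kappa^{-C}|B^{(3)}|\,w_i(B^{(3)}),\qquad w_0(B)\le2\varepsilon .
\tag{13}
$$

Finally, for an edge $\{x,y\}$,

$$
\sum_c[\sigma_y^c,[\sigma_y^c,\sigma_x^aF_x^b]]=8\sigma_x^a(J_{xy}\sigma_y)^b .
$$

Inverting $J_{xy}$ shows that every Pauli operator on an edge in $A$ has seminorm at most $C\kappa^{-C}|B^{(2)}|\,w_r(B^{(2)})$. Apply (13) $r$ times. ∎

### B.2. From Edges to Connected Regions

By Schur–Weyl duality, the range of $\mathbb T_A$ consists of sums $\sum_\pi\Pi_\pi O_\pi$. Here $\Pi_\pi$ permutes the $q$ copies of the whole network, and $O_\pi$ acts trivially on $A$ in every copy.

The permutations of $q\le4$ copies of $\mathbb C^4$ are linearly independent. Hence, if all $Y_\pi$ act trivially on the same two sites,

$$
\sum_\pi\|Y_\pi\|_2^2\le C\Big\|\sum_\pi\Pi_\pi Y_\pi\Big\|_2^2 .
\tag{14}
$$

The next lemma is a version of the spectral gap bound for local random circuits [21]. We give a direct proof.

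**Lemma 11.** *Let $A$ be connected with $k\ge2$ sites. If $\|\widehat XO\|_2\le\eta$ for all $X$ on edges in $A$ with $\|X\|\le1$, then $\|O-\mathbb T_AO\|_2\le Ck^{3/2}\eta$.*

*Proof.* For $k\le3$, the Pauli operators $X$ on edges generate $\mathfrak{su}(2^k)$. There are finitely many cases, so $I-\mathbb T_A\preceq C\sum_X\widehat X^2$. This inequality persists when other sites are adjoined.

For $k>3$, choose a connected triple $A'=\{x,x',x''\}\subset A$. Then $O$ is within $C\eta$ of $\mathbb T_{A'}O=\sum_\pi\Pi_\pi O_\pi$, with every $O_\pi$ trivial on $A'$.

For $y\in A\setminus A'$, let $\Sigma_y$ exchange $x$ and $y$ in all copies. This exchange is a product of at most $2k$ edge swaps, each of the form $e^{\mathrm iX}$ with $\|X\|\le\pi$. Therefore

$$
\Big\|\sum_\pi\Pi_\pi(\Sigma_yO_\pi-O_\pi)\Big\|_2\le Ck\eta .
$$

The differences act trivially on $x'$ and $x''$, so (14) bounds each by $Ck\eta$. Moreover, $\Sigma_yO_\pi$ acts trivially on $y$. The projections onto operators trivial at individual sites commute. Summing squared errors over $y$ shows that $O_\pi$ is within $Ck^{3/2}\eta$ of an operator trivial on $A$. ∎

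### B.3. The Inequalities for Theorem 1

Apply Lemma 10 with $A=B=A_k$, and Lemma 11 to $\mathbb P_{A_k}O$. For $k\ge2$,

$$
\|(I-\mathbb T_{A_k})\mathbb P_{A_k}O\|_2\le Ck^{3/2}K_k\,\varepsilon(O).
\tag{15}
$$

The case $k=n$ gives (3).

For (4), put $f_1=f$ and $f_k=\mathbb T_{A_k}f$ for $k\ge2$. The latter is the average of $P\otimes P$ over the nonidentity Pauli strings $P$ on $A_k$. Thus $\|f_k\|_2=(4^k-1)^{-1/2}$ for $k\ge2$. Since $f_{k-1}$ is supported in $A_k$,

$$
\langle f-\mathbb Tf,O\rangle=\sum_{k=2}^n\big\langle f_{k-1},(I-\mathbb T_{A_k})\mathbb P_{A_k}O\big\rangle .
$$

By (15), its modulus is at most $C\sum_k2^{-k}k^{3/2}K_k\,\varepsilon(O)\le C\Lambda\varepsilon(O)$.

### B.4. The Inequality for Theorem 4

First work on one copy. The bound $\overline W(T)[O]\ge\lambda(T)\|O\|_2^2$ extends to complex traceless $O$ by taking Hermitian and anti-Hermitian parts. For real $\xi$, we have $\|O(t)-e^{\mathrm i\xi t}O\|_2\le t\|[H_0,O]-\xi O\|_2$. Substitution in (2) gives the Hautus-type inequality

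$$
\|O-(\operatorname{tr}O)I\|_2^2\le\frac{3T^3}{\lambda(T)}
\Big(\|[H_0,O]-\xi O\|_2^2+\sum_{j=1}^3\|[H_j,O]\|_2^2\Big).
\tag{16}
$$

Return to $q$ copies, and let $A=\{o\}^{(2)}$. Lemma 10, with $B$ the whole network, and Lemma 11 give $\|O-\mathbb T_AO\|_2\le C'n^3\varepsilon(O)$. Write $\mathbb T_AO=\sum_\pi\Pi_\pi O_\pi$ with $O_\pi$ trivial on $A$. Since $\|H_0\|\le Cn$,

$$
\Big\|\sum_\pi\Pi_\pi\widehat H_0O_\pi\Big\|_2\le C'n^4\varepsilon(O).
$$

Choose a neighbor $o'$ of $o$. Every term of $H_0$ meeting $o$ or $o'$ is supported in $A$. Hence $\widehat H_0O_\pi$ is trivial on these two sites, and (14) gives $\|\widehat H_0O_\pi\|_2\le C'n^4\varepsilon(O)$.

Fix one copy. Expand $O_\pi$ in an orthonormal eigenbasis of the commutator with the drift on the other copies. Apply (16) to each coefficient, with $\xi$ equal to minus the corresponding eigenvalue. The control commutators vanish because $O_\pi$ is trivial at $o$. Thus $O_\pi$ is within

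$$
C'n^4\sqrt{T^3/\lambda(T)}\;\varepsilon(O)
$$

of an operator trivial on that copy. Doing this for every copy gives the same bound, up to a constant, on its distance from a scalar. This proves (3). ∎

## Appendix C. Proofs for the Control Construction

Let $\mathsf H$ be a uniformly chosen basic-pulse Hamiltonian. Define

$$
\mathbb V=\mathbb E\,e^{\mathrm ih\widehat{\mathsf H}},\qquad
\mathcal E(O)=\operatorname{Re}\langle O,(I-\mathbb V)O\rangle .
$$

The map $\mathbb V$ is a contraction, and $\mathbb V\mathbb T=\mathbb T\mathbb V=\mathbb T$. Since $h\|\widehat{\mathsf H}\|\le1$ and $1-\cos y\ge y^2/4$ on $[-1,1]$,

$$
\varepsilon(O)^2\le Cmn^2\mathcal E(O).
\tag{17}
$$

### C.1. Proof of Lemma 6

In each of $N$ independent steps, either omit the step or apply a random basic pulse, with equal probabilities. The resulting moment operator is $((I+\mathbb V)/2)^N$. Moreover,

$$
\|\tfrac12(I+\mathbb V)O\|_2^2\le\|O\|_2^2-\tfrac12\mathcal E(O).
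$$

By (3) and (17), each step contracts squared norms on $\ker\mathbb T$ by the factor $1-c/(mn^2\mu^2)$. Taking $N=Cmn^3\mu^2$ gives (5). ∎

### C.2. Proof of Lemma 7

We adapt the resistance bound for the Green function of a random walk [22]. The case $L=1$ is immediate, so let $L\ge2$ and choose $L$ independent basic pulses. Put $f^\pm=\mathbb E\,e^{\pm\mathrm ir\widehat{\mathsf H}}f$, with $r$ uniform on $[0,h]$.

For every unitary $U$, we have $\langle Z,U^\dagger ZU\rangle^2=\langle f,U^{\dagger\otimes2}fU^{\otimes2}\rangle$. Jensen's inequality and independence give, for $s<s'$,

$$
\mathbb E\langle Z_s,Z_{s'}\rangle^2\le p_{s'-s-1},\qquad
p_i:=\langle f^-,\mathbb V^if^+\rangle\ge0 .
$$

Let $e^\pm=f^\pm-\mathbb Tf$. Since $|\langle f^\pm-f,O\rangle|\le2h\varepsilon(O)$, inequalities (4) and (17) imply

$$
|\langle e^\pm,O\rangle|^2\le\mathcal R\,\mathcal E(O),\qquad \mathcal R=Cmn^2\beta^2\ge1 .
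$$

Set $\zeta=1-1/L$ and $O=(I-\zeta\mathbb V)^{-1}e^+$. Then

$$
\zeta\mathcal E(O)\le\operatorname{Re}\langle O,e^+\rangle\le\sqrt{\mathcal R\mathcal E(O)} .
$$

Thus $\mathcal E(O)\le4\mathcal R$, and

$$
\sum_{i\ge0}\zeta^ip_i=\langle e^-,O\rangle+\frac L{d^2-1}\le2\mathcal R+1 .
$$

Since $\zeta^i\ge1/4$ for $i\le L$, the expectation of the sum in (6) is at most $L+8L(2\mathcal R+1)\le25\mathcal RL$. Some realization is therefore the required probe. ∎

### C.3. Proof of Lemma 8

**A linear upper bound for the distance.** We first find a matrix $M$ with real trace and $\|M\|_1\le C$ such that, for every unitary $R$,

$$
\operatorname{dist}^2(Rz,z^*)\le\operatorname{dist}^2(z,z^*)-\operatorname{Re}\operatorname{Tr}M(R-I).
\tag{18}
$$

The traceless Hermitian matrix $Y=\frac{\mathrm i}2(M-M^\dagger)$ and the number $\nu^2=\operatorname{Tr}Y^2/d$ will satisfy

$$
\operatorname{dist}^2(z,z^*)\le\mathcal N\nu^2\le4\operatorname{dist}^2(z,z^*).
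\tag{19}
$$

For states $z=[\psi]$ and $z^*=[\phi]$, choose $\chi=\phi^\dagger\psi\ge0$ and $M=2\psi\phi^\dagger$. Then (18) is immediate. Also $\operatorname{dist}^2=2(1-\chi)$ and $\operatorname{Tr}Y^2=2(1-\chi^2)$, which gives (19).

For gates, let $X$ attain the distance from $z$ to $z^*$. Minimality gives $\operatorname{tr}X=0$ and $\|X\|\le\pi$. Write $R=e^{\mathrm iA}$ with $A$ Hermitian and $\|A\|\le\pi$. The exponential is 1-Lipschitz on Hermitian generators, so $\operatorname{dist}(Rz,z^*)\le\|X-A\|_2$. On $[-\pi,\pi]$,

$$
|y-\sin y|\le\pi y^2/6,\qquad y^2\le\tfrac{\pi^2}2(1-\cos y).
$$

Consequently,

$$
\|X-A\|_2^2\le\|X\|_2^2-2\operatorname{tr}(X\sin A)+22\operatorname{tr}(I-\cos A).
$$

This is (18) for $M=(22I-2\mathrm iX)/d$. Here $Y=2X/d$, so (19) holds. In both cases, $M$ is smooth near $z=z^*$ and $\nu\le Cd^{-1/2}$.

**Derivatives.** Factoring out the unperturbed pulses gives

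$$
R(\theta)=V^\dagger R_L(\theta_L)\cdots R_1(\theta_1)V .
$$

The unitaries $R_s$ do not depend on $V$, and $R_s(0)=I$, $R_s'(0)=\mathrm iZ_s$. By Duhamel's formula, all their derivatives have norm at most one.

Let $B_{ss'}$ be the second partial derivatives of $R_L\cdots R_1$ at zero. For $s<s'$, we have $B_{ss'}=-Z_{s'}Z_s$. Unitarity gives $B_{ss}+B_{ss}^\dagger=-2Z_s^2$. Thus $\operatorname{Re}\operatorname{tr}B_{ss'}=-\langle Z_s,Z_{s'}\rangle$ in all cases.

The function $\Phi(\theta)=\operatorname{Re}\operatorname{Tr}M(R(\theta)-I)$ therefore has the following gradient and Hessian at zero:

$$
g_s=\operatorname{Tr}(YV^\dagger Z_sV),\qquad
\Phi_{ss'}=-\operatorname{Tr}M\,\langle Z_s,Z_{s'}\rangle+e_{ss'},
$$

where $e_{ss'}=\operatorname{Re}\operatorname{Tr}\big(MV^\dagger(B_{ss'}-(\operatorname{tr}B_{ss'})I)V\big)$. The remainder after second order is at most $C(\sum_s|\theta_s|)^3$.

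**Moments.** Let $B$ be traceless with $\|B\|\le2$. The function $\operatorname{Tr}(AV^\dagger BV)$ has Haar mean zero and is $4\|A\|_F$-Lipschitz. By (9),

$$
\mathbb E|\operatorname{Tr}(AV^\dagger BV)|^4\le C\|A\|_F^4/d^2 .
\tag{20}
$$

By (5), replacing Haar measure with the mixing sequence changes the expectation of $\prod_{i=1}^q\operatorname{Tr}(A_iV^\dagger B_iV)$ by at most $d^{-5}\prod_i\|A_i\|_F\|B_i\|_F$. Hence (20) remains valid for the mixing sequence, and

$$
\mathbb Eg_s^4\le C\nu^4,\qquad \mathbb Ee_{ss'}^2\le C/d .
$$

Schur orthogonality for the adjoint representation similarly gives

$$
\Big|\mathbb Eg_sg_{s'}-\frac{d^2}{d^2-1}\nu^2\langle Z_s,Z_{s'}\rangle\Big|\le d^{-3}\nu^2 .
$$

**The gradient step.** Take $\theta=\alpha g$. These estimates, together with (6) and Hölder's inequality, yield

$$
\mathbb E\Phi(\alpha g)\ge\tfrac14\alpha L\nu^2-C\alpha^2\nu^2(GL+L^2d^{-1/2})-C\alpha^3L^3\nu^3 .
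$$

Because $L\le d^{1/4}$ and $\nu\le Cd^{-1/2}$, this is at least $L\nu^2(\alpha/4-C\alpha^2G-C\alpha^3)$. Choose $\alpha=c/G$ with $c$ small. Then (18) and (19) give (7).

Finally, $|g_s|\le\|M\|_1\le C$ and $G\ge n$, so $|\theta_s|\le h/2$ when $c$ is small enough. The bound on $\mathbb E|\theta|^2$ follows from (19). Smoothness follows from that of $M$, and $Y=0$ when $z=z^*$. ∎

### C.4. Proof of Proposition 9

Concatenate $\ell$ blocks with independent mixing sequences, and call the resulting propagator $U(\theta)$. Start from any $z_0,z_0^*\in\mathcal M$. In block $i$, apply Lemma 8 to $(z_{i-1},z_{i-1}^*)$. Advance $z_{i-1}$ by the adjusted block and $z_{i-1}^*$ by the unadjusted block. The current pair is independent of the next mixing sequence. Invariance of the distance therefore gives

$$
\mathbb E\operatorname{dist}^2\big(U(\theta)z_0,U(0)z_0^*\big)
\le(1-\gamma)^\ell\operatorname{dist}^2(z_0,z_0^*).
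\tag{21}
$$

Once the mixing sequences are fixed, this procedure specifies an ordinary open-loop input.

**Step 1: approximate control between prescribed points.** Let $0<\delta<1/2$ and $\ell=\lceil C\gamma^{-1}\log(1/\delta)\rceil$. Average (21) over uniformly distributed $z_0^*$. For each realization, $U(0)z_0^*$ is also uniform. By Markov's inequality, the points within $\delta$ of those reachable from $z_0$ in $\ell$ blocks have measure greater than $1/2$.

Apply the same argument to drift $-H_0$, starting from a target $z_1$. Inverses of its pulse sequences are pulse sequences of system (1). The two sets of measure greater than $1/2$ intersect. Hence there are admissible propagators $U_1,U_2$ of (1) with

$$
\operatorname{dist}(U_2U_1z_0,z_1)=\operatorname{dist}(U_1z_0,U_2^{-1}z_1)\le2\delta .
\tag{22}
$$

**Step 2: an exactly reachable ball.** Now take $\ell=\lceil Cn/\gamma\rceil$, so that $d^2(1-\gamma)^\ell\le1/16$. There are $p=\ell L$ adjustable parameters. Put $\widetilde R(\theta)=U(0)^{-1}U(\theta)$.

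Express $\widetilde R(\theta)z_0$ in coordinates centered at $z_0$, and call the result $F(\theta)$. For gates, use the traceless part of $-\mathrm i\log\widetilde R(\theta)$, with norm $\|\cdot\|_2$. For $z_0=[\psi]$, use

$$
F(\theta)=\frac{\widetilde R(\theta)\psi}{\psi^\dagger\widetilde R(\theta)\psi}-\psi .
$$

When $\sum_s|\theta_s|\le1/2$, we have $\|\widetilde R-I\|\le1/2$. All second partial derivatives of $F$ are then bounded by $C$, so $\|D^2F\|\le Cp$.

Let $z_0^*$ have coordinate $v$ near zero. The procedure above gives a smooth function $\theta(v)$ with $\theta(0)=0$. Put $\mathcal J=DF(0)$ and $\mathcal K=D\theta(0)$. There are finitely many realizations, so we may linearize (21) and the bound on $\mathbb E|\theta|^2$ in Lemma 8. This gives

$$
\mathbb E|(\mathcal J\mathcal K-I)v|^2\le(1-\gamma)^\ell|v|^2,\qquad
\mathbb E|\mathcal Kv|^2\le Cp|v|^2 .
$$

Sum over an orthonormal basis of the tangent space, whose dimension is at most $d^2$. By Markov's inequality, some realization satisfies both $\|\mathcal J\mathcal K-I\|\le1/2$ and $\|\mathcal K\|\le Cd\sqrt p$. Thus $\mathcal J$ has a right inverse $Q$ with $\|Q\|\le\varrho:=Cd\sqrt p$.

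Let $r=c/(p\varrho)$ with $c$ small. Parameters with $|\theta|\le r$ are admissible and lie in the coordinate region above. For $|v|\le r/(2\varrho)$, the map

$$
w\longmapsto w+v-F(Qw)
$$

has derivative of norm at most $Cpr\varrho\le1/2$ on the ball $|w|\le r/\varrho$, and preserves that ball. Its fixed point solves $F(Qw)=v$. Hence the points exactly reachable from $z_0$ contain a ball of radius $c(pd)^{-2}$ around $z'=U(0)z_0$.

**Step 3: exact control.** Apply (22) from $z'$ to $z_1$, with $2\delta$ equal to half this radius. For the resulting propagator $U'$, the point $U'^{-1}z_1$ lies in the ball. Reach it exactly by Step 2, and then apply $U'$.

Since $p\le CnG\mathcal N$, we have $\log(1/\delta)\le C(n+\log G)$. The construction uses at most $C\gamma^{-1}(n+\log G)$ blocks, each containing at most $N+L$ pulses. This is (8). ∎
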